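# Adaptive transfer LASSO quantile estimation: the distribution in total variation for all tuning parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the adaptive transfer LASSO quantile estimator of Ciuperca (2026), whose weak limit is known in three tuning scenarios. We approximate its finite-sample law, in total variation, by the law of the minimizer of the penalized population risk perturbed by a Gaussian linear term. The error is at most a constant times the Euclidean norm of the vector of leverages. For bounded designs and positive error densities, this gives the optimal rate $n^{-1/2}$, uniformly over all tuning parameters and over bounded source and target coefficients, which may differ. The density need not be continuous and the design may be a lattice. We deduce stronger forms of the three known limit theorems and a new scenario with mixed convergence rates. The main tool is a local limit theorem for the probability that a random parallelepiped meets a polytope.

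## 1 Introduction

When target observations are scarce and the errors are not Gaussian, it is natural to estimate a quantile regression with the help of an estimator computed on a source database. Ciuperca (2026) does this with two weighted $L_1$ penalties, one shrinking towards zero and the other towards the source estimator. Each estimated coefficient is then either zero, copied from the source, or refitted on the target. The law of the estimator is therefore a mixture of components of different dimensions.

Theorem 3.1 of that paper gives the weak limit in three tuning scenarios, for a fixed parameter common to the source and the target. It does not cover the tuning sequences between these scenarios, small coefficients, or a difference between the two models. Its third limit is deterministic, so the fluctuations are unknown in that case. It also gives no rate of approximation, and weak convergence does not determine the probability that a coefficient is deleted or copied.

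We address all these points with one inequality in total variation. As in that theorem, the dimension is treated as fixed: our constants depend on it.

The estimator builds on the adaptive LASSO of Zou (2006). Its least squares version, with the same three scenarios, is due to Takada and Fujisawa (2023). For the least squares adaptive LASSO, Pötscher and Schneider (2009) show that fixed-parameter limits can misrepresent the finite-sample law, and Chatterjee and Lahiri (2013) obtain rates of convergence to the oracle law. Hejný et al. (2025) prove convergence of the patterns selected by non-differentiable penalties under general losses. Huang et al. (2022) and Jin et al. (2022) give high-dimensional error bounds for other transfer quantile estimators.

The closest quantitative results concern unpenalized quantile regression. Hall and Welsh (1989) relate the rate of convergence to normality in $L_1$ regression to moments of the design. Portnoy (2012) approximates the density with relative error of order $n^{-1/2}(\log n)^{3/2}$, for differentiable error densities and bounded designs satisfying a Cramér-type condition. Like him, we start from the density formula of Koenker and Bassett (1978) and use the Cauchy–Binet identity. With a penalty, however, the law is singular, and one needs a limit theorem that is local in some directions and integrated in the others. Ours requires no condition of Cramér type and loses no logarithm. The approximating criterion is a finite-sample, penalized analogue of the limit criterion of Knight (1998).

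Section 2 defines the estimator and its approximation. Section 3 states the results, and Section 4 shows by exact calculations in which respects they are sharp. Section 5 contains the proofs.

## 2 Model and estimation method

We write $\|\cdot\|$ for the Euclidean or operator norm, $\varphi_\Sigma$ for the ${\cal N}(0,\Sigma)$ density, and $c,C$ for positive constants that may change from line to line.

The source and target samples are independent, have deterministic designs in $\mathbb R^p$, and follow the models
$$Y_i=X_i^\top\beta^{s}+\varepsilon_i\quad(1\le i\le m),\qquad Y_i=X_i^\top\beta^*+\varepsilon_i\quad(m<i\le m+n).$$
Sums over $i$ refer to the target sample. Let ${\cal S}^*=\{j:\beta_j^*\ne0\}$ and $\rho_\tau(r)=r(\tau-1_{r<0})$, with $0<\tau<1$.

Let $\widetilde\beta_m$ be the source quantile estimator. For $\lambda_n,\eta_n,\gamma_1,\gamma_2\ge0$, put $v_j=|\widetilde\beta_{m,j}|^{-\gamma_1}$, $\omega_j=|\widetilde\beta_{m,j}|^{\gamma_2}$ and
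$$P_n(\beta)=\lambda_n\sum_{j=1}^p v_j|\beta_j|+\eta_n\sum_{j=1}^p\omega_j|\beta_j-\widetilde\beta_{m,j}|.\tag{1}$$
This is a maximum of $4^p$ affine functions. The adaptive transfer LASSO quantile estimator is
$$\widehat\beta_n=\arg\min_\beta\Big(\sum_i\rho_\tau(Y_i-X_i^\top\beta)+P_n(\beta)\Big).\tag{2}$$
For both estimators, ties are resolved by taking the lexicographically smallest minimizer.

Let $F_i$ and $f_i$ be the distribution function and the density of $Y_i$. Define
$$R_n(\beta)=\sum_i\mathbb E\big[\rho_\tau(Y_i-X_i^\top\beta)-\rho_\tau(Y_i)\big],\qquad \beta^\circ\in\arg\min(R_n+P_n).$$
Given the source, let $W$ be centered Gaussian with covariance $\sum_iF_i(X_i^\top\beta^\circ)(1-F_i(X_i^\top\beta^\circ))X_iX_i^\top$. Our approximation of $\widehat\beta_n$ is
$$\beta_n^G=\arg\min_\beta\big(R_n(\beta)+P_n(\beta)+W^\top\beta\big).\tag{3}$$
If (3) has no unique solution, we assign to $\beta_n^G$ an extra point outside $\mathbb R^p$. We compare laws conditionally on the source, through
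$$d_{TV}(A,B)=\sup_E\big|\mathbb P[A\in E\mid\text{source}]-\mathbb P[B\in E\mid\text{source}]\big|,$$
where $E$ ranges over Borel sets. The error will be measured by
$$\Lambda_n=\Big(\sum_i(X_i^\top G_n^{-1}X_i)^2\Big)^{1/2},\qquad G_n=\sum_iX_iX_i^\top,$$
where $G_n$ is assumed invertible.

The finite-sample result needs one assumption.

**(B)** For some $\kappa\in(0,1)$ and every target observation, $\kappa\le f_i(y)\le\kappa^{-1}$ whenever $|y-X_i^\top\beta^\circ|\le\kappa$.

For the asymptotic results, in which $m,n\to\infty$ and $\gamma_1,\gamma_2$ are fixed, we use the following.

**(A1)** The parameter $\beta^s=\beta^*$ is fixed. The errors are i.i.d., with distribution function $F$ and density $f$, and $F(0)=\tau$. Near zero, $f$ is bounded above and below by positive constants.

**(A2)** The source and target Gram matrices, divided by $m$ and $n$ respectively, converge to a positive definite matrix $\Upsilon$.

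**(A3)** $(m^{-1/2}+n^{-1/2}+\lambda_n/n)\max_{i\le m+n}\|X_i\|\to0$.

**(A4)** The density $f$ is Lipschitz near zero.

All four hold in the setting of Ciuperca (2026). Under (A2) and (A3) we have $\Lambda_n^2\le p\max_iX_i^\top G_n^{-1}X_i\to0$. If also $\sum_i\|X_i\|^4=O(n)$, then $\Lambda_n=O(n^{-1/2})$.

## 3 Asymptotic properties of $\widehat\beta_n$

We begin with the main inequality. It requires neither a linear model nor identically distributed errors, and the source estimator may be arbitrary.

**Theorem 3.1.** *Let the target responses be independent and have densities. Let $P_n\ge0$ be a maximum of at most $N$ affine functions determined by the source, for example (1). Whenever (B) holds,*
$$d_{TV}(\widehat\beta_n,\beta_n^G)\le C\Lambda_n,$$
*where $C$ depends only on $p$, $N$ and $\kappa$.*

The bound applies in particular to the probability of each pattern of deleted, copied and refitted coefficients. Because $C$ does not depend on the slopes or the kinks of the penalty, we obtain uniformity in the tuning parameters.

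**Theorem 3.2.** *Let the target errors be i.i.d., with $F(0)=\tau$ and with a density $f$ bounded above and below by positive constants on each compact interval. Suppose that $\max_i\|X_i\|$, $\|nG_n^{-1}\|$, $\|\beta^*\|$ and $\|\widetilde\beta_m\|$ are at most $M$. Then*
$$\sup_{\lambda_n,\eta_n,\gamma_1,\gamma_2\ge0}d_{TV}(\widehat\beta_n,\beta_n^G)\le Cn^{-1/2},$$
*where $C$ depends only on $p$, $M$ and $f$.*

No relation between $m$ and $n$, or between $\beta^s$ and $\beta^*$, is imposed. The nonzero coefficients may be arbitrarily small. Section 4.1 shows that the rate is optimal.

We now return to assumptions on $f$ near zero only. Under (A4), put $\sigma^2=\tau(1-\tau)/f(0)^2$ and
$$\beta_n^{LS}=\arg\min_\beta\Big(\frac{f(0)}2\sum_i(Y_i'-X_i^\top\beta)^2+P_n(\beta)\Big),$$
where the $Y_i'\sim{\cal N}(X_i^\top\beta^*,\sigma^2)$ are independent of each other and of the source. Up to a rescaling of the tuning parameters, this is the estimator of Takada and Fujisawa (2023).

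**Theorem 3.3.** *Assume (A1)–(A3), and let $\eta_n\ge0$ be any sequence.*

*(a) With probability tending to one, $d_{TV}(\widehat\beta_n,\beta_n^G)\le C\Lambda_n$. Moreover, $\widehat\beta_n-\beta^\circ=O_{\mathbb P}(n^{-1/2})$.*

*(b) If (A4) also holds, then*
$$d_{TV}(\widehat\beta_n,\beta_n^{LS})=O_{\mathbb P}\Big(\Lambda_n\Big(1+\frac nm+\frac{\lambda_n^2}n\Big)\Big).$$

Thus, if $\Lambda_n=O(n^{-1/2})$ and $n=O(m)$, the quantile estimator and the Gaussian least squares estimator have asymptotically the same law whenever $\lambda_n=o(n^{3/4})$. Section 4.3 shows that the exponent $3/4$ is sharp.

The next theorem makes the limits explicit. For $c_0\ge0$, let $\bar u\in\mathbb R^{{\cal S}^*}$ minimize
$$V_0(u)=\frac{f(0)}2u^\top\Upsilon_{{\cal S}^*{\cal S}^*}u+\sum_{j\in{\cal S}^*}\Big(\frac{\operatorname{sgn}\beta_j^*}{|\beta_j^*|^{\gamma_1}}u_j+c_0|\beta_j^*|^{\gamma_2}|u_j|\Big).$$
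Extend $\bar u$ by zero outside ${\cal S}^*$, and put ${\cal A}=\{j:\bar u_j\ne0\}$.

**Theorem 3.4.** *Assume (A1)–(A4) and $n=O(m)$.*

*(i) Suppose that $m^{\gamma_1/2}\lambda_n/\sqrt n$, $\eta_n/\sqrt n$, $\eta_n/\lambda_n$ and $m^{(\gamma_1+\gamma_2)/2}\lambda_n/\eta_n$ tend to infinity. With probability tending to one, $\widehat\beta_n$ equals $\widetilde\beta_m$ on ${\cal S}^*$ and zero elsewhere. The law of $\sqrt m(\widehat\beta_n-\beta^*)_{{\cal S}^*}$ converges in total variation to ${\cal N}(0,\sigma^2(\Upsilon^{-1})_{{\cal S}^*{\cal S}^*})$.*

*(ii) If $\lambda_n=O(\sqrt n)$, then $d_{TV}(\widehat\beta_n,\beta_n^{LS})=O_{\mathbb P}(\Lambda_n)$ for every sequence $\eta_n$.*

*(iii) Suppose that $\gamma_1>0$, $\lambda_n/\sqrt n\to\infty$ and $\eta_n/\lambda_n\to c_0\in[0,\infty)$. Then $n\lambda_n^{-1}(\widehat\beta_n-\beta^*)\to\bar u$ in probability. Suppose further that*
$$\Big|f(0)(\Upsilon\bar u)_j+\frac{\operatorname{sgn}\beta_j^*}{|\beta_j^*|^{\gamma_1}}\Big|<c_0|\beta_j^*|^{\gamma_2}\qquad\text{for all }j\in{\cal S}^*\setminus{\cal A}.\tag{4}$$
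*Then, with probability tending to one, $\widehat\beta_n$ equals zero outside ${\cal S}^*$ and $\widetilde\beta_m$ on ${\cal S}^*\setminus{\cal A}$. The law of $\sqrt n(\widehat\beta_n-\beta^\circ)_{\cal A}$ converges in total variation to ${\cal N}(0,\sigma^2(\Upsilon_{\cal AA})^{-1})$.*

Let us compare these statements with Theorem 3.1 of Ciuperca (2026). Part (i) strengthens its first case from weak convergence to total variation. Part (ii), together with the weak limit of $\beta_n^{LS}$ found by Takada and Fujisawa (2023), contains its second case. Part (iii) with $c_0=0$ contains its third case for $\gamma_1>0$ and supplies the fluctuations.

The range $0<c_0<\infty$ lies between the first and third cases of that theorem. There, the coefficients in ${\cal S}^*\setminus{\cal A}$ converge at rate $m^{-1/2}$. Those in ${\cal A}$ have a bias of order $\lambda_n/n$ and fluctuations of order $n^{-1/2}$.

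**Remark.** If $|\lambda_nv_j-\eta_n\omega_j|>\sum_i|X_{ij}|$, the penalty dominates the slope of the loss in coordinate $j$. Then $\widehat\beta_{n,j}$ is fixed at $0$ or at $\widetilde\beta_{m,j}$, whatever the target responses. Theorem 3.1 can be applied after removing these coordinates, with $p$ replaced by the number of those that remain. The original number of variables may then exceed $n$.

## 4 Exact study of the location model

In this section $p=1$, $X_i=1$, and $f$ is positive and continuously differentiable, with $F(0)=\tau$.

### 4.1 The rate $n^{-1/2}$ is optimal

Take $\beta^*=0$, $\widetilde\beta_m=1$ and any $\eta_n\ge0$. Let $B\sim\mathrm{Bin}(n,\tau)$ count the negative target errors. The subdifferential of the criterion (2) at zero is $B-n\tau-\eta_n+[-\lambda_n,\lambda_n]$.

Put $k=\lceil n\tau\rceil-1$. As $\lambda_n$ crosses the value $\eta_n+n\tau-k>\eta_n$, the probability $\mathbb P[\widehat\beta_n=0]$ jumps by at least $\mathbb P[B=k]\ge cn^{-1/2}$. For $\lambda_n>\eta_n$ we have $\beta^\circ=0$, and $\mathbb P[\beta_n^G=0]=\mathbb P[|W-\eta_n|\le\lambda_n]$ is continuous in $\lambda_n$. Therefore
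$$\sup_{\lambda_n}d_{TV}(\widehat\beta_n,\beta_n^G)\ge cn^{-1/2}/2.$$
The same bound holds for every approximation whose mass at zero is continuous in $\lambda_n$.

### 4.2 Theorem 3.1 fails for general convex penalties

Take $\beta^*=0$ and the penalty $n\beta^2/2$. The minimizer equals $\tau-k/n$ whenever exactly $k$ observations lie below that point. For $j=k-n\tau=O(\sqrt n)$, the de Moivre–Laplace theorem shows that this event has probability
$$(1+o(1))\,\varphi_{n\tau(1-\tau)}\big((1+f(0))j\big).$$
Summing over $k$, the minimizer lies on the lattice $\tau-\mathbb Z/n$ with probability at least $(1+f(0))^{-1}-o(1)$. The law of $\beta_n^G$ has no atom in $\mathbb R$, so the distance does not tend to zero.

### 4.3 The threshold $n^{3/4}$ is sharp

Take $\beta^s=\beta^*=1$, $\eta_n=0$, $f'(0)\ne0$ and $n^{3/4}\ll\lambda_n\ll n$. With probability tending to one, $n(F(\beta^\circ-1)-\tau)=-\lambda_nv_1$. Hence
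$$\beta^\circ=1-\frac{\lambda_nv_1}{nf(0)}-\frac{f'(0)\lambda_n^2v_1^2}{2n^2f(0)^3}\,(1+o_{\mathbb P}(1)).$$
The estimator $\widehat\beta_n$ is within $O_{\mathbb P}(n^{-1/2})$ of $\beta^\circ$, while $\beta_n^{LS}$ is within $O_{\mathbb P}(n^{-1/2})$ of the sum of the first two terms. The third term is of larger order than $n^{-1/2}$, so $d_{TV}(\widehat\beta_n,\beta_n^{LS})\to1$ in probability. The approximation (3) remains accurate to order $n^{-1/2}$.

## 5 Proofs of Theorems

We number the target observations $1,\dots,n$ and first prove two lemmas on Bernoulli sums.

Let $\xi_i$ be independent Bernoulli variables with parameters $\pi_i\in[\kappa_0,1-\kappa_0]$, where $\kappa_0>0$. Put $\zeta_i=(\xi_i-\pi_i)/(\pi_i(1-\pi_i))$. For vectors $a_i$ and index sets $I,h$, write
$$S_I=\sum_{i\in I}\xi_ia_i,\qquad Z_h=\sum_{i\in h}[0,1]a_i,\qquad Z_\emptyset=\{0\}.$$

We use two elementary identities. The first, which underlies the Margulis–Russo formula, is
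$$g(1)-g(0)=\mathbb E[\zeta_ig(\xi_i)].\tag{5}$$
For the second, let $\Pi$ be a full-dimensional polytope, with facets $\Phi$ and outer normals $n_\Phi$. For each vector $e$ and almost every $y$,
$$1_\Pi(y+e)-1_\Pi(y)=-\sum_\Phi\operatorname{sgn}(n_\Phi^\top e)\,1\{[y,y+e]\cap\Phi\ne\emptyset\}.\tag{6}$$
Indeed, for almost every $y$ the segment meets the boundary only by crossing relative interiors of facets transversally.

**Lemma 5.1.** *Let $a_1,\dots,a_n\in\mathbb R^k$ be arbitrary, and let $c^{(1)},\dots,c^{(k)}\in[0,\infty)^n$. For almost every $s\in\mathbb R^k$,*
$$\sum_{i_1,\dots,i_k\ \mathrm{distinct}}\ \prod_{l=1}^kc^{(l)}_{i_l}\ \mathbb P[0\in s+S_{h^c}+Z_h]\le C\prod_{l=1}^k\|c^{(l)}\|,$$
*where $h=\{i_1,\dots,i_k\}$ and $C$ depends only on $k$ and $\kappa_0$.*

**Proof.** We use induction on $k$, the case $k=0$ being trivial.

Give each index an independent uniform color in $\{1,\dots,k\}$, and restrict $c^{(l)}$ to color $l$. On average this multiplies the left side by $k^{-k}$, and it does not increase the norms. We may therefore assume that the $c^{(l)}$ have disjoint supports $I_l$.

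Fix $e\ne0$. For $|h'|=k-1$, let $\nu_{h'}$ be the unit vector orthogonal to $(a_i)_{i\in h'}$ with $\nu_{h'}^\top e>0$. Put $\nu_{h'}=0$ if $(a_i)_{i\in h'}$ and $e$ do not form a basis. Let $J_{h'}(y)=1\{0\in y+\mathbb R_+e+Z_{h'}\}$. Applying (6) to $-Z_h$ and a long segment in direction $e$ gives, for almost every $y$,
$$1\{0\in y+Z_h\}=\sum_{i\in h}\operatorname{sgn}(\nu_{h\setminus i}^\top a_i)\big(J_{h\setminus i}(y)-J_{h\setminus i}(y+a_i)\big).$$
If $Z_h$ is degenerate, both sides vanish almost everywhere.

Insert this identity in the sum and apply (5). The left side of the lemma is then at most
$$\sum_{l=1}^k\mathbb E\Big[T_l\sum_{h'}c_{h'}J_{h'}(s+S_{h'^c})\Big],\qquad T_l=\sup_\nu\Big|\sum_{i\in I_l}c_i^{(l)}\operatorname{sgn}(\nu^\top a_i)\zeta_i\Big|.$$
Here $h'$ has one index in each $I_{l'}$ with $l'\ne l$, and $c_{h'}$ is the product of the corresponding weights.

Condition on $(\xi_i)_{i\in I_l}$, which fixes $T_l$, and project onto $e^\perp$. The induction hypothesis bounds the conditional expectation of the inner sum by $C\prod_{l'\ne l}\|c^{(l')}\|$, for almost every $s$.

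It remains to show $\mathbb ET_l\le C\|c^{(l)}\|$. For independent centered variables $\zeta_i$ bounded by $B$, and a class ${\cal H}$ of index sets of VC dimension at most $D$,
$$\mathbb E\sup_{H\in\cal H}\Big|\sum_{i\in H}c_i\zeta_i\Big|\le C(B,D)\|c\|.$$
This is Dudley's inequality combined with the VC entropy bound for the probability weights $c_i^2/\|c\|^2$ (van der Vaart and Wellner, 1996, Corollary 2.2.8 and Theorem 2.6.4). Applying it to half-spaces completes the proof. ∎

For the second lemma, let $a_i\in\mathbb R^p$ satisfy $\sum_ia_ia_i^\top=I_p$, and put $\Lambda^2=\sum_i\|a_i\|^4$. Then
$$\sum_i\|a_i\|^2=p,\qquad\max_i\|a_i\|\le\min(1,\Lambda^{1/2}),\qquad\sum_i\|a_i\|^3\le\sqrt p\,\Lambda.\tag{7}$$

Let $K$ be a polytope of dimension $p-k$ with at most $N$ vertices. Let $V$ be the orthogonal complement of its direction space, and $x_i$ the projection of $a_i$ on $V$. For $|h|=k$, let $\det x_h$ be the determinant of $(x_i)_{i\in h}$ in $V$. Given $w_i\in[0,\kappa_0^{-1}]$, put $w_h=\prod_{i\in h}w_i$ and
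$$\mu=\sum_i\pi_ia_i,\qquad\Sigma=\sum_i\pi_i(1-\pi_i)a_ia_i^\top,$$
$$A={\det}_V\Big(\sum_iw_ix_ix_i^\top\Big)=\sum_{|h|=k}w_h(\det x_h)^2,$$
$$D(s)=\sum_{|h|=k}w_h|\det x_h|\ \mathbb P[s+S_{h^c}\in K-Z_h].$$
Integrals over $K$ are taken with respect to $(p-k)$-dimensional volume. Empty determinants equal one, and integration over a point means evaluation.

**Lemma 5.2.** *Suppose that $\theta^\top(y-\mu)\ge d\ge0$ for all $y\in K$, where $\|\theta\|\le1$. There are $\Lambda_0,C>0$, depending only on $p,N,\kappa_0$, such that for $\Lambda\le\Lambda_0$ and almost every $s$ with $\|s\|\le1$,*
$$\Big|D(s)-A\int_K\varphi_\Sigma(y-s-\mu)\,dy\Big|\le C\Lambda e^{-d}.$$

**Proof.** We replace $\ell=p(p+4)$ randomly chosen Bernoulli variables by uniform ones, and then use Fourier inversion. This replacement is related to the zero-bias coupling of Goldstein and Reinert (1997).

For an index set $I$, define $D_I$ like $D$, using only the indices in $I$. In Steps 1 and 2 we assume $|I^c|\le\ell$ and $\|s\|\le\ell+1$, and all statements hold for almost every such $s$.

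*Step 1: an upper bound.* Let $K'$ be $K$ or one of its facets, and let $k'$ be its codimension in $\mathbb R^p$. For $b\in\mathbb R^n$ with $\|b\|\le C$, we claim that
$$\sum_{\substack{i_1,\dots,i_{k'}\in I\\ \mathrm{distinct}}}\prod_lc^{(l)}_{i_l}\ \mathbb E\Big[e^{\sum_{i\in I\setminus h}b_i(\xi_i-\pi_i)}\,1\{s+S_{I\setminus h}\in K'-Z_h\}\Big]\le Ce^{-d}\prod_l\|c^{(l)}\|.\tag{8}$$

On the event in (8), $\sum_{i\in I\setminus h}\theta^\top a_i(\xi_i-\pi_i)\ge d-C$. We may thus replace $b_i$ by $b_i+\theta^\top a_i$ and gain a factor $Ce^{-d}$. The new vector $b$ still has bounded norm.

Now tilt each $\xi_i$ by $e^{b_i\xi_i}$. The normalizing factor is at most $e^{\|b\|^2/8}$ by Hoeffding's lemma. The tilted parameters do not depend on $h$ and remain bounded away from $0$ and $1$. Projecting along $K'$ onto a space of dimension $k'$ and applying Lemma 5.1 gives (8).

By Hadamard's inequality, (8) implies $D(s)\le Ce^{-d}$.

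*Step 2: one replacement.* We show that
$$\sum_{j\in I}\|a_j\|^2\int_0^1|D_I(s)-D_{I\setminus j}(s+ta_j)|\,dt\le C\Lambda e^{-d}.\tag{9}$$
Conditioning on $\xi_j$ gives
$$D_I(s)=B_j+(1-\pi_j)D_{I\setminus j}(s)+\pi_jD_{I\setminus j}(s+a_j),$$
where $B_j$ collects the terms with $j\in h$. Apply (8) with one weight vector $(\|a_i\|^3)_i$ and the others equal to $(\|a_i\|)_i$. This gives $\sum_j\|a_j\|^2B_j\le C\Lambda e^{-d}$.

It remains to bound $D_{I\setminus j}(s+ta_j)-D_{I\setminus j}(s+t_0a_j)$ for $t_0\in\{0,1\}$. If $\det x_h\ne0$, the polytope $K-Z_h$ is affinely isomorphic to $K\times[0,1]^k$. Apply (6) to it with $e=(t-t_0)a_j$. There are two kinds of facets.

The first kind is $K'-Z_h$, where $K'$ is a facet of $K$. These facets contribute, in absolute value, at most
$$C\sum_{K'}\sum_h\prod_{i\in h}\|a_i\|\ \mathbb P\big[s+S_{I\setminus(h\cup j)}\in K'-Z_{h\cup j}\big].$$
Multiply by $\|a_j\|^2$ and sum over $j$. The vector $(\|a_j\|^2)_j$ has norm $\Lambda$, so (8) with $k'=k+1$ bounds the result by $C\Lambda e^{-d}$.

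The second kind comes in pairs $K-Z_{h'}$ and $K-Z_{h'}-a_i$, where $h=h'\cup i$. Define $\nu_{h'}\in V$ by $\nu_{h'}^\top x=\det(x_{h'},x)$ for $x\in V$. Then
$$|\nu_{h'}^\top a_i|=|\det x_h|,\qquad\|\nu_{h'}\|\le\prod_{i'\in h'}\|a_{i'}\|.$$
The outer normal of $K-Z_{h'}$ has direction $\operatorname{sgn}(\nu_{h'}^\top a_i)\nu_{h'}$, and that of the other facet is opposite. Put $J_{h'}(y)=1\{[y,y+e]\cap(K-Z_{h'})\ne\emptyset\}$. After multiplication by $w_h|\det x_h|$, the pair contributes
$$w_{h'}\operatorname{sgn}(\nu_{h'}^\top e)\ w_i\,\nu_{h'}^\top a_i\ \big(J_{h'}(y+a_i)-J_{h'}(y)\big),$$
with $y=s+t_0a_j+S_{I\setminus(h\cup j)}$. This expression vanishes when $\det x_h=0$, so we may sum over all $i\in I\setminus(h'\cup j)$. By (5), the expectation of that sum is
$$w_{h'}\operatorname{sgn}(\nu_{h'}^\top e)\ \mathbb E\big[\nu_{h'}^\top T\ J_{h'}(s+t_0a_j+S_{I\setminus(h'\cup j)})\big],\qquad T=\sum_{i\in I\setminus(h'\cup j)}w_i\zeta_ia_i.$$
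Its absolute value is at most
$$C\prod_{i\in h'}\|a_i\|\ \mathbb E\big[\|T\|\,1\{s+S_{I\setminus(h'\cup j)}\in K-Z_{h'\cup j}\}\big].$$

We have $\|T\|\le\sum_{l=1}^p(e^{T_l}+e^{-T_l})$, where $T_l$ are the coordinates of $T$. Each exponential has the form allowed in (8), with $b_i=\pm w_ia_{il}/(\pi_i(1-\pi_i))$. Multiply by $\|a_j\|^2$, sum over $h'$ and $j$, and apply (8) with $k'=k$. The result is again at most $C\Lambda e^{-d}$, which proves (9).

*Step 3: repeated replacement.* Draw $p+4$ independent ordered $p$-tuples of indices, giving $(i_1,\dots,i_p)$ the probability $\det(a_{i_1},\dots,a_{i_p})^2/p!$. These probabilities sum to one by the Cauchy–Binet identity. Concatenate the tuples into $(j_1,\dots,j_\ell)$, and put ${\cal J}=\{j_1,\dots,j_\ell\}$.

By Hadamard's inequality, the joint probability mass function is at most $\prod_l\|a_{j_l}\|^2$. In particular, the event ${\cal E}$ that all $j_l$ are distinct satisfies $\mathbb P[{\cal E}^c]\le C\Lambda^2$.

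Let $U_i$ be uniform on $[0,1]$, independent of each other and of everything else. On ${\cal E}$, replace $\xi_{j_l}$ by $U_{j_l}$ successively. At each step, bound the law of the indices by the product above, fix the earlier indices and uniform variables, and apply (9). With Fubini's theorem and $D(s)\le Ce^{-d}$, we obtain, for almost every $s$ with $\|s\|\le1$,
$$\Big|D(s)-\mathbb E\Big[1_{\cal E}\,D_{{\cal J}^c}\Big(s+\sum_{j\in\cal J}U_ja_j\Big)\Big]\Big|\le C\Lambda e^{-d}.\tag{10}$$

The vectors indexed by ${\cal J}$ span $\mathbb R^p$. Hence the measure
$$\sum_{|h|=k}w_h(\det x_h)^2\ \mathbb P\Big[{\cal E},\ h\cap{\cal J}=\emptyset,\ S_{(h\cup{\cal J})^c}+\sum_{i\in h\cup\cal J}U_ia_i\in dy\Big]$$
has a density $q$. The parametrization of $K-Z_h$ by $K\times[0,1]^k$ has Jacobian $|\det x_h|$. Therefore the expectation in (10) equals $\int_Kq(y-s)\,dy$ for almost every $s$, whichever version of $q$ is used.

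*Step 4: Fourier inversion.* Let $z=\theta_1+\mathrm it$, with $\theta_1,t\in\mathbb R^p$ and $\|\theta_1\|=2$. Put
$$\chi_i=\mathbb Ee^{z^\top a_i(\xi_i-\pi_i)},\qquad\psi_i=\mathbb Ee^{z^\top a_i(U_i-\pi_i)}.$$
The transform $\widehat q(z)=\int e^{z^\top(y-\mu)}q(y)\,dy$ is
$$\widehat q(z)=\sum_hw_h(\det x_h)^2\ \mathbb E\Big[1\{{\cal E},\,h\cap{\cal J}=\emptyset\}\prod_{i\in h\cup\cal J}\psi_i\prod_{i\notin h\cup\cal J}\chi_i\Big].$$

Suppose first that $\|t\|\le\Lambda^{-1/4}$. By (7), all $|z^\top a_i|$ are small, and Taylor's formula gives
$$\prod_i\chi_i=e^{z^\top\Sigma z/2}\big(1+O(\Lambda\|z\|^3)\big),\qquad\psi_i/\chi_i=1+O(\|z\|\|a_i\|).$$
The weights of $(h,j_1,\dots,j_\ell)$ have total mass $A$ and are bounded by $C\prod_{i\in h}\|a_i\|^2\prod_l\|a_{j_l}\|^2$. Thus configurations with a repeated index have mass $O(\Lambda^2)$. By (7), the weighted sum of $\sum_{i\in h\cup\cal J}\|a_i\|$ is $O(\Lambda)$. Consequently,
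$$|\widehat q(z)-Ae^{z^\top\Sigma z/2}|\le C\Lambda\|z\|^3e^{-c\|t\|^2}.\tag{11}$$

For larger $t$, put $\Delta^2=\sum_i\sin^2(t^\top a_i/2)$. Tilting and Hoeffding's lemma give
$$|\chi_i|\le\exp\big((\theta_1^\top a_i)^2/8-c\sin^2(t^\top a_i/2)\big).$$
Since $|h\cup{\cal J}|\le p+\ell$, it follows that $\prod_{i\notin h\cup\cal J}|\chi_i|\le Ce^{-c\Delta^2}$.

With $\alpha=z^\top a_i$ we have $\psi_i=e^{-\pi_i\alpha}(e^\alpha-1)/\alpha$, so
$$|\psi_i|\le C,\qquad|t^\top a_i|\,|\psi_i|\le C\big(|\sin(t^\top a_i/2)|+\|a_i\|\big).$$
The positive semidefinite matrix $\Psi=\sum_i|\psi_i|a_ia_i^\top$ therefore has bounded norm. By the Cauchy–Schwarz inequality, $t^\top\Psi t\le C\|t\|(1+\Delta)$. Hence $\det\Psi\le C(1+\Delta)/\|t\|$.

The Cauchy–Binet identity gives $\mathbb E\prod_l|\psi_{j_l}|=(\det\Psi)^{p+4}$. Thus
$$|\widehat q(z)|\le Ce^{-c\Delta^2}(1+\Delta)^{p+4}\|t\|^{-p-4}\le C\|t\|^{-p-4}.\tag{12}$$

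Use (11) for $\|t\|\le\Lambda^{-1/4}$, and (12) with the Gaussian tail for the other $t$. This yields $\int|\widehat q(z)-Ae^{z^\top\Sigma z/2}|\,dt\le C\Lambda$, uniformly in $\theta_1$. By Fourier inversion, $q$ has a continuous version. Choosing $\theta_1$ in the direction of $y-\mu$, we get
$$|q(y)-A\varphi_\Sigma(y-\mu)|\le C\Lambda e^{-2\|y-\mu\|}\qquad\text{for all }y.$$
Finally, $\|y-s-\mu\|\ge d-1$ on $K$, so
$$\int_Ke^{-2\|y-s-\mu\|}\,dy\le Ce^{-d}.\tag{13}$$
Together with (10), this proves the lemma. ∎

**Proof of Theorem 3.1.** We condition on the source. We may assume that $\Lambda=\Lambda_n$ is smaller than a constant depending on $p,N,\kappa$, since otherwise the bound is trivial.

*Normalization.* Put $a_i=G_n^{-1/2}X_i$ and $u=G_n^{1/2}(\beta-\beta^\circ)$, and define
$$\pi_i(u)=F_i(X_i^\top\beta^\circ+a_i^\top u),\qquad w_i(u)=f_i(X_i^\top\beta^\circ+a_i^\top u),$$
$$Q(u)=P_n(\beta^\circ+G_n^{-1/2}u)-\tau\sum_ia_i^\top u.$$

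Partition $\mathbb R^p$ into at most $2^N$ cells, according to which affine pieces of $Q$ attain the maximum. Each cell ${\cal C}$ is convex and relatively open, with a direction space $V$ of some dimension $k$. On ${\cal C}$, the set $K=-\partial Q(u)$ is a constant polytope with at most $N$ vertices and with direction space $V^\perp$. Write $\mu(u),\Sigma(u),A(u),D_u$ for the quantities of Lemma 5.2 built from $\pi_i(u)$, $w_i(u)$ and $K$.

Let ${\cal B}=\{u:\|u\|\le\Lambda^{-1/4}\}$. On ${\cal B}$ we have $|a_i^\top u|\le\Lambda^{1/4}\le\kappa/2$. By (B), for $u,u'\in\cal B$,
$$\kappa\le w_i(u)\le\kappa^{-1},\qquad\frac{\kappa^2}2\le\pi_i(u)\le1-\frac{\kappa^2}2,$$
$$(u-u')^\top(\mu(u)-\mu(u'))\ge\kappa\|u-u'\|^2.$$
Optimality of $\beta^\circ$ means that $\mu(0)\in-\partial Q(0)$. Monotonicity of $\partial Q$ then gives
$$u^\top(\mu(u)-y)\ge\kappa\|u\|^2\qquad(u\in{\cal C}\cap{\cal B},\ y\in K).\tag{14}$$
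Thus Lemma 5.2 applies with $d=\kappa\|u\|$ and $\theta=-u/\|u\|$, taking $\theta=0$ if $u=0$.

Add $s^\top u$, with $\|s\|\le1$, to the criteria (2) and (3). Denote the minimizers by $\widehat u(s)$ and $u^G(s)$.

*The law of $u^G(s)$.* In the new coordinates $W\sim{\cal N}(0,\Sigma(0))$. A point $u\in\cal C$ is optimal exactly when $\mu(u)+W+s\in K$. If $\|W+s\|<\kappa\Lambda^{-1/4}$, then (14) and strict convexity on ${\cal B}$ show that the minimizer exists, is unique and satisfies
$$\|u^G(s)\|\le\|W+s\|/\kappa.\tag{15}$$
By Markov's inequality for the fourth moment, $\mathbb P[u^G(s)\notin{\cal B}]\le C\Lambda$.

The map $(u,y)\mapsto y-s-\mu(u)$ is Lipschitz and injective on $({\cal C}\cap{\cal B})\times K$. Its derivative is block triangular with respect to $V\oplus V^\perp$, so its Jacobian is $A(u)$ almost everywhere. By the area formula, the density of $u^G(s)$ on ${\cal C}\cap\cal B$, with respect to $k$-dimensional volume, is
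$$g_s(u)=A(u)\int_K\varphi_{\Sigma(0)}(y-s-\mu(u))\,dy.\tag{16}$$

*The law of $\widehat u(s)$.* For each data set, the values of $s$ giving several minimizers lie in finitely many hyperplanes. By Fubini's theorem, for almost every $s$ there is almost surely at most one minimizer. Fix such an $s$ and a Borel set $E\subset{\cal C}\cap\cal B$.

Put $r_i=Y_i-X_i^\top\beta^\circ$. For $|h|=k$ with $\det x_h\ne0$, let $u_h$ be the point of the affine hull of ${\cal C}$ satisfying $a_i^\top u_h=r_i$ for $i\in h$. It has density $|\det x_h|\,w_h(u)$ and is independent of $(r_i)_{i\notin h}$. On the event
$$u_h\in E,\qquad s+\sum_{i\notin h}1\{r_i<a_i^\top u_h\}a_i\in K-Z_h,$$
the KKT conditions hold at $u_h$, so $\widehat u(s)=u_h$. Almost surely $r_i\ne a_i^\top u_h$ for all $i\notin h$. These events are therefore almost surely disjoint for different $h$. Summing their probabilities gives
$$\mathbb P[\widehat u(s)\in E]\ge\int_ED_u(s)\,du.\tag{17}$$

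*Comparison.* If the eigenvalues of $\Sigma$ and $\Sigma'$ lie in a fixed compact subset of $(0,\infty)$, and $\|\delta\|\le C$, the mean value theorem gives
$$|\varphi_\Sigma(y)-\varphi_{\Sigma'}(y+\delta)|\le C(\|\Sigma-\Sigma'\|+\|\delta\|)e^{-2\|y\|}.\tag{18}$$
By (B) and (7), $\|\Sigma(u)-\Sigma(0)\|\le C\Lambda\|u\|$ on ${\cal B}$. Combine Lemma 5.2 with (13), (18) and Fubini's theorem. For almost every $s$,
$$|D_u(s)-g_s(u)|\le C\Lambda(1+\|u\|)e^{-\kappa\|u\|}$$
at almost every $u\in{\cal C}\cap\cal B$. The right side has integral at most $C\Lambda$ over any affine subspace. Summing (17) over the cells, we obtain
$$\mathbb P[\widehat u(s)\in E]\ge\mathbb P[u^G(s)\in E]-C\Lambda\tag{19}$$
for almost every $s$ and every Borel set $E$.

Choose $s_l\to0$ satisfying (19), such that the components of $G_n^{1/2}s_l$ are positive and the ratio of each component to the preceding one tends to zero. This is possible because (19) holds on a dense set. The criterion (2) is coercive and polyhedral, and its epigraph has finitely many vertices. Hence, for each data set and all large $l$, $\widehat u(s_l)$ corresponds to the lexicographically smallest minimizer of (2).

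Also, $W+s_l\to W$ in total variation. Thus (19) passes to the limit, giving $\mathbb P[\widehat\beta_n\in E]\ge\mathbb P[\beta_n^G\in E]-C\Lambda$. Applying this to the complement of $E$ gives the reverse inequality. ∎

**Proof of Theorem 3.2.** The penalty (1) has a minimizer $b$ with $b_j\in\{0,\widetilde\beta_{m,j}\}$. Thus $\|b\|\le M$ and $R_n(\beta^\circ)\le R_n(b)$. Moreover,
$$R_n(\beta)-R_n(\beta^*)=\sum_iL\big(X_i^\top(\beta-\beta^*)\big),\qquad L(x)=\int_0^x(F(t)-\tau)\,dt,\tag{20}$$
and $c|x|-C\le L(x)\le|x|$. For every $x\ne0$,
$$\sum_i|X_i^\top x|\ge\frac{x^\top G_nx}{M\|x\|}\ge\frac{n\|x\|}{M^2}.$$
It follows that $\|\beta^\circ-\beta^*\|\le C$ for all tuning parameters. Hence (B) holds with $\kappa$ depending only on $M$ and $f$. Since $\Lambda_n\le M^3n^{-1/2}$, Theorem 3.1 gives the result. ∎

**Proof of Theorem 3.3.** *(a)* Apply Theorem 3.1 and (15) to the source sample, with zero penalty. This gives $\widetilde\beta_m-\beta^*=O_{\mathbb P}(m^{-1/2})$, and hence $\|v_{{\cal S}^*}\|=O_{\mathbb P}(1)$.

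Put $b_j=\widetilde\beta_{m,j}$ for $j\in{\cal S}^*$. For the other $j$, let $b_j\in\{0,\widetilde\beta_{m,j}\}$ minimize the $j$th penalty term. Then
$$\|b-\beta^*\|\le\|\widetilde\beta_m-\beta^*\|,\qquad P_n(b)-P_n(\beta)\le\lambda_n\|v_{{\cal S}^*}\|\,\|\beta-b\|.$$

Choose $\kappa$ such that $\kappa\le f\le\kappa^{-1}$ on $[-2\kappa,2\kappa]$. Let ${\cal U}$ be the set where $\max_i|X_i^\top(\beta-\beta^*)|\le\kappa$. By (A3), $b\in\cal U$ with probability tending to one.

By convexity, $(R_n+P_n)(\beta)\le(R_n+P_n)(b)$ on the segment $[b,\beta^\circ]$. For points of this segment in ${\cal U}$, relation (20) and (A2) give
$$cn\|\beta-\beta^*\|^2\le Cn\|b-\beta^*\|^2+\lambda_n\|v_{{\cal S}^*}\|\,\|\beta-b\|.$$
These points therefore satisfy $\|\beta-\beta^*\|\le C(\|\widetilde\beta_m-\beta^*\|+\lambda_n\|v_{{\cal S}^*}\|/n)$. By (A3), with probability tending to one the segment cannot reach the boundary of ${\cal U}$. Hence $\beta^\circ\in\cal U$, so (B) holds, and
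$$\|\beta^\circ-\beta^*\|=O_{\mathbb P}(m^{-1/2}+\lambda_n/n).\tag{21}$$
Theorem 3.1 and (15) prove (a).

*(b)* Put $u_0=G_n^{1/2}(\beta^*-\beta^\circ)$. By (a) and (21), it suffices to show that
$$d_{TV}(\beta_n^G,\beta_n^{LS})\le C\Lambda(1+\|u_0\|^2).\tag{22}$$
We may assume that $\Lambda(1+\|u_0\|^2)$ is small. Then, for $u\in\cal B$, all $a_i^\top(u-u_0)$ lie in the neighborhood where (A1) and (A4) apply.

On each cell, the normalized $\beta_n^{LS}$ has the density (16) with $s=0$ and with $\mu(u)$, $A(u)$, $\Sigma(0)$ replaced respectively by
$$\mu'(u)=\tau\sum_ia_i+f(0)(u-u_0),\qquad f(0)^k,\qquad\tau(1-\tau)I_p.$$
By (A4) and (7), on ${\cal B}$,
$$\|\mu(u)-\mu'(u)\|\le C\Lambda\|u-u_0\|^2\le C,\qquad|A(u)-f(0)^k|\le C\Lambda\|u-u_0\|,$$
and $\|\Sigma(0)-\tau(1-\tau)I_p\|\le C\Lambda\|u_0\|$. By (13), (14) and (18), the two densities differ by at most
$$C\Lambda(1+\|u_0\|^2+\|u\|^2)e^{-\kappa\|u\|}.$$
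Integrating over the cells and adding $\mathbb P[u^G(0)\notin{\cal B}]$ proves (22). ∎

**Proof of Theorem 3.4.** *(i)* Let $b$ equal $\widetilde\beta_m$ on ${\cal S}^*$ and zero elsewhere. Then $P_n(\beta)-P_n(b)\ge\sum_j\delta_j|\beta_j-b_j|$, where
$$\delta_j=\eta_n\omega_j-\lambda_nv_j\quad(j\in{\cal S}^*),\qquad\delta_j=\lambda_nv_j-\eta_n\omega_j\quad(j\notin{\cal S}^*).$$
The tuning conditions and $\widetilde\beta_m-\beta^*=O_{\mathbb P}(m^{-1/2})$ imply that $\min_j\delta_j/\sqrt n\to\infty$ in probability.

Given the source, the gradient of the target loss at $b$ has mean $O_{\mathbb P}(nm^{-1/2})$ and covariance at most $G_n/4$. It is therefore $O_{\mathbb P}(\sqrt n)$. By convexity, $\widehat\beta_n=b$ with probability tending to one.

Theorem 3.1 and (22), applied to the source with zero penalty and $u_0=0$, show that $\sqrt m(\widetilde\beta_m-\beta^*)$ converges in total variation to ${\cal N}(0,\sigma^2\Upsilon^{-1})$. This proves (i).

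*(ii)* This is a special case of Theorem 3.3(b).

*(iii)* By (21), $\beta^\circ-\beta^*=O_{\mathbb P}(\lambda_n/n)$. By (A3) and (A4),
$$\nabla R_n(\beta^\circ)=f(0)G_n(\beta^\circ-\beta^*)+o_{\mathbb P}(\lambda_n)=O_{\mathbb P}(\lambda_n).\tag{23}$$
For $j\notin{\cal S}^*$, we have $(\lambda_nv_j-\eta_n\omega_j)/\lambda_n\to\infty$ in probability, because $\gamma_1>0$. The KKT conditions thus force $\beta^\circ_j=0$ with probability tending to one.

For $u$ supported on ${\cal S}^*$, the convex functions
$$n\lambda_n^{-2}\big((R_n+P_n)(\beta^*+\lambda_nu/n)-(R_n+P_n)(\beta^*)\big)$$
converge pointwise in probability to $V_0(u)$, since $n\lambda_n^{-1}(\widetilde\beta_m-\beta^*)\to0$ in probability. As $V_0$ is strongly convex, $n\lambda_n^{-1}(\beta^\circ-\beta^*)\to\bar u$ in probability. Theorem 3.3(a) gives the first assertion.

Now assume (4). By (23), with probability tending to one:

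- $\beta^\circ_j=\widetilde\beta_{m,j}$ for $j\in{\cal S}^*\setminus\cal A$;
- the KKT inequalities for all $j\notin\cal A$ hold with a margin of at least $c\lambda_n$;
- for $j\in\cal A$, the distance from $\beta^\circ_j$ to $\{0,\widetilde\beta_{m,j}\}$ is at least $c\lambda_n/n$.

The cell ${\cal C}$ containing $u=0$ then has direction space $V=G_n^{1/2}\mathbb R^{\cal A}$. The sets ${\cal C}$ and $K-\mu(0)$ contain centered balls of $V$ and $V^\perp$ respectively, of radius $c\lambda_n/\sqrt n\to\infty$. Furthermore, in probability and uniformly on bounded subsets of $V$,
$$A(u)\to f(0)^{|{\cal A}|},\qquad\mu(u)-\mu(0)-f(0)u\to0,\qquad\Sigma(0)\to\tau(1-\tau)I_p.$$

By (16), the difference between $g_0$ and the ${\cal N}(0,\sigma^2I_V)$ density tends to zero in probability, uniformly on bounded sets. Since that Gaussian density has total mass one, the total variation distance between the law of $u^G(0)$ and ${\cal N}(0,\sigma^2I_V)$ tends to zero in probability. Returning to the original coordinates and applying Theorem 3.3(a) and (A2) completes the proof. ∎

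## References

Chatterjee, A. and Lahiri, S. N. (2013). Rates of convergence of the adaptive LASSO estimators to the oracle distribution and higher order refinements by the bootstrap. *Ann. Statist.* 41.

Ciuperca, G. (2026). Transfert learning and adaptive LASSO quantile. arXiv:2607.00847.

Goldstein, L. and Reinert, G. (1997). Stein's method and the zero bias transformation with application to simple random sampling. *Ann. Appl. Probab.* 7.

Hall, P. and Welsh, A. H. (1989). Influence of design on the rate of convergence to normality in $L_1$ regression. *Math. Proc. Cambridge Philos. Soc.*

Hejný, I., Wallin, J. and Bogdan, M. (2025). Asymptotic distribution of low-dimensional patterns induced by non-differentiable regularizers under general loss functions. arXiv:2506.12621.

Huang, J., Wang, M. and Wu, Y. (2022). Estimation and inference for transfer learning with high-dimensional quantile regression. arXiv:2211.14578.

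Jin, J., Yan, J., Aseltine, R. H. and Chen, K. (2022). Transfer learning with large-scale quantile regression. arXiv:2212.06693.

Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under general conditions. *Ann. Statist.* 26.

Koenker, R. and Bassett, G. (1978). Regression quantiles. *Econometrica* 46.

Portnoy, S. (2012). Nearly root-$n$ approximation for regression quantile processes. *Ann. Statist.* 40.

Pötscher, B. M. and Schneider, U. (2009). On the distribution of the adaptive LASSO estimator. *J. Statist. Plann. Inference* 139.

Takada, M. and Fujisawa, H. (2023). Adaptive Lasso, Transfer Lasso, and beyond: an asymptotic perspective. arXiv:2308.15838.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Zou, H. (2006). The adaptive lasso and its oracle properties. *J. Amer. Statist. Assoc.* 101.
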